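# The Rate-Memory Trade-off for the Two-User Broadcast Caching Network with Seven Correlated Files Is Uncomputable, with a Constant Multiplicative Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender holds files drawn from a finite-alphabet memoryless source and serves two receivers, with equal caches, over a noiseless broadcast link. We prove that for seven files no algorithm can compute the optimal peak rate from the joint pmf and the cache size. In fact, for an absolute constant $\gamma>0$, it is undecidable whether the optimal rate equals a cut-set bound or is at least $1+\gamma$ times that bound. Hence every computable achievable rate, and every algorithmically enumerable family of converse bounds, misses the optimum by a constant factor on some library. The same holds for any $K\ge2$ receivers and at least $K+5$ files, with $\gamma$ depending on $K$. The proof is a reduction from the tailored games of Bowen, Chapman and Vidick. The file alphabets are part of the input, and we do not evaluate $\gamma$.

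## I. Introduction and Setup

Caches at the receivers create coded multicast opportunities that lower the peak load of a broadcast link [1]. For independent files, the best trade-off between load and cache size is known to within a factor close to two [2], and exactly for two receivers [3]. For correlated files and one receiver, there is a single-letter solution of Gray-Wyner type [4], [5]. Hassanzadeh, Tulino, Llorca and Erkip [6] took up two receivers and two correlated files. They combined Gray-Wyner coding with coded multicasting, and compared the result with cut-set bounds. They treated three files, and more receivers, in [7]. Libraries of overlapping independent subfiles are studied in [8], [9]. Each of these multi-receiver studies leaves a gap between a scheme and a converse. The natural goal is to close it with a computable characterization, in the sense of [10].

Some related questions are known to be undecidable. They include exact solvability in network coding [11], [12], membership in the closure of the entropy region [13], and a strict threshold for index coding [14]. Such exact statements do not by themselves exclude approximation. The recent preprint [15] shows that the capacity of Gaussian networks is uncomputable. None of these results concerns the caching network, which has a single link, freely designed caches, and one rate for all demands.

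In this paper, we show that the gap cannot be closed in general, even for two receivers. From any Turing machine we construct a library of seven files and a cache size $M$. With $R=H(X_1,X_2)-2M$, which is the first cut-set bound of [6, Theorem 1], the optimal peak rate satisfies

$$R^*(M)=R\ \text{ if the machine halts},\qquad R^*(M)\ge(1+\gamma)R\ \text{ otherwise}.$$

The constant $\gamma>0$ does not depend on the machine or on the alphabets. A factor of two is attainable from the one-receiver formula. Thus, for general correlated libraries, constant-factor results exist but their constants cannot be brought down to one.

The undecidability comes from the theorem of Bowen, Chapman and Vidick [16], which strengthens MIP\*=RE [17]. The idea of turning their games into tests on permutations is from [18]. We need a version whose loss is independent of the answer length, and prove one by operator Fourier analysis in the style of [19]. Our placement generalizes the coded placement of [1], [20]. Using a broadcast to impose functional dependencies goes back to the reduction of network coding to index coding [21]. Lemma 1 is an analogue, for linear codes, of the robustly self-ordered graphs of [22]. The two main new steps are a library that imposes prescribed entropy constraints on the joint cache content (Lemma 2), and a proof that three such constraints force the caches to encode a permutation of source coordinates (Lemma 3).

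Sec. II gives the model and the results that we quote. Sec. III constructs the library, and Sec. IV proves the lower bound. Sec. V gives the achievable scheme and the main theorem, and Sec. VI concludes.

## II. Network Model and Problem Formulation

### A. The caching network

The model is that of [6], [7]. The library $(X_1^n,\dots,X_N^n)$ consists of $n$ i.i.d. copies of a tuple $(X_1,\dots,X_N)$ with finite alphabets. A cache-aided coded multicast (CACM) scheme for $K$ receivers has three components.

- **Cache encoder:** before the demands are known, receiver $k$ stores a function $Z_k$ of the library, of at most $nM$ bits.
- **Multicast encoder:** given the demand $\mathbf d\in[N]^K$ and the library, the sender broadcasts a binary string $Y_{\mathbf d}$ of variable length.
- **Multicast decoders:** receiver $k$ estimates $X_{d_k}^n$ from $(\mathbf d,Y_{\mathbf d},Z_k)$.

The peak rate is the maximum over $\mathbf d$ of the expected length of $Y_{\mathbf d}$, divided by $n$.

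**Definition 1.** A pair $(R,M)$ is *achievable* if, as $n\to\infty$, there are schemes whose worst-case error probability vanishes and whose peak rate has limit superior at most $R$. We write $R^*(M)$ for the infimum of those $R$ for which $(R,M)$ lies in the closure of the achievable pairs.

For any set $\mathcal D$ of $K$ files, the cut-set bound gives

$$R^*(M)\ge H(X_{\mathcal D})-KM.\tag{1}$$

For one receiver, the optimal rate $R_1(M)$ is the minimum of $\max_iH(X_i|U)$ subject to $I(U;X_1,\dots,X_N)\le M$, where $U$ has a bounded alphabet [4]. Giving all receivers the same cache and serving them in turn shows that

$$R_1(M)\le R^*(M)\le K R_1(M).\tag{2}$$

### B. Results used

Let $\tau$ be the normalized trace, and let $\|C\|^2=\tau(C^*C)$.

**Definition 2** ([16]). A *tailored game* consists of:

- a finite set of questions, and a rational distribution $\mu$ on pairs $e=(x,y)$ of questions;
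- for each $x$, an answer set $\mathcal A_x=\mathbb F_2^{r_x}\times\mathbb F_2^{l_x}$, whose first $r_x$ bits are called *readable*;
- for each $e$, a set $\mathcal B_e\subseteq\mathcal A_x\times\mathcal A_y$ of accepted answers.

Fixing the readable bits of both answers must leave a subset of $\mathcal B_e$ that is empty or an affine subspace. We call the nonempty ones *slices*.

A *strategy* assigns to each $x$ a projective measurement $(P^x_a)_{a\in\mathcal A_x}$ on a common finite-dimensional space. Its *value* is $\mathbb E_{e\sim\mu}\sum_{(a,b)\in\mathcal B_e}\tau(P^x_aP^y_b)$. The observable of the $i$th answer bit is $\sum_a(-1)^{a_i}P^x_a$. A strategy is *ZPC* if all observables are signed permutation matrices, those of readable bits are diagonal, and the measurements of $x$ and $y$ commute whenever $\mu(x,y)>0$.

**Fact 1** ([16, Theorem 1.1]). An algorithm maps each Turing machine to a tailored game with the following properties. If the machine halts, the game has a ZPC strategy of value $1$. Otherwise every strategy has value at most $1/2$.

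**Fact 2** ([23]). A random vector $J\in\mathbb F_2^m$ can be coupled with a uniform vector $\xi$ so that their expected Hamming distance satisfies $\mathbb E\,d(J,\xi)\le\sqrt{m(m-H(J))(\ln2)/2}$.

**Fact 3** ([24]). If $u:\mathbb F_2^m\to\{\pm1\}$ has Fourier coefficients with $\sum_i\hat u(\{i\})^2\ge1-\epsilon$, then $\max_i|\hat u(\{i\})|\ge1-O(\epsilon)$, with an absolute constant.

**Fact 4** ([25]). Let $C_a$ be positive semidefinite matrices with $\sum_aC_a=I$ and $\sum_a\|C_a\|^2>1-\epsilon$. Then a projective measurement $(P_a)$ on the same space satisfies $\sum_a\|C_a-P_a\|^2<9\epsilon$.

## III. A Library Built from a Game

Fix a tailored game and a rational $\delta\in(0,1/10)$. Every step in this section is algorithmic.

### A. Equations in permutations

For $e=(x,y)$ in the support of $\mu$, let $\mathcal F_e$ be the space of functions $\mathcal B_e\to\mathbb F_2$ that are affine on each slice. Let $\mathcal G_e\subseteq\mathcal F_e$ consist of those that are constant on each slice. Let $\mathcal L_x$ be the space of linear functions on $\mathcal A_x$. We regard $\ell\in\mathcal L_x$ and $\ell'\in\mathcal L_y$ as elements of $\mathcal F_e$ by applying them to the first and second answer, respectively.

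Introduce variables $F_{e,f}$ for $f\in\mathcal F_e$, $D_{e,g}$ for $g\in\mathcal G_e$, and $T_{x,\ell}$ for $\ell\in\mathcal L_x$. They stand for permutation matrices of $\{+,-\}\times[n]$, and we usually omit the index $e$. Let $z$ be the sign flip, and let $I_+,I_-$ be the coordinate projections onto the two signs. Put

$$D^0=I_+DI_++I_-DI_-,\qquad D^1=zI_+DI_-+zI_-DI_+.$$

A *trial* draws $e=(x,y)$ from $\mu$. It then draws $f,f'\in\mathcal F_e$, $g\in\mathcal G_e$, $\ell\in\mathcal L_x$ and $\ell'\in\mathcal L_y$, uniformly and independently. Its equations, over $\mathbb F_2$, are

$$F_{f+1}=F_f\,z,\tag{3}$$

$$F_{f+\ell}=F_fT_{x,\ell},\qquad F_{f+\ell'}=F_fT_{y,\ell'},\tag{4}$$

$$F_{f+g}=F_fD_g,\tag{5}$$

$$D_g^0+D_g^1=I,\qquad F_{f+gf'}=F_fD_g^0+F_{f+f'}D_g^1,\tag{6}$$

$$\pi z=z\pi\quad\text{for each variable }\pi\text{ appearing in (3)–(6)}.\tag{7}$$

Write each equation as $q=0$. Here $q$ is a sum of $O(1)$ words of length $O(1)$ in the variables and the constants $z,I_\pm$. List all trials with multiplicities proportional to their probabilities, and let $\mathcal E$ be the resulting list of equations.

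A signed permutation matrix $C^+-C^-$, where $C^\pm$ are its positive and negative parts, has the *lift* $\left(\begin{smallmatrix}C^+&C^-\\C^-&C^+\end{smallmatrix}\right)$. Lifting preserves products and sends $-I$ to $z$. Its image is the set of permutation matrices that commute with $z$.

### B. Sites and linear maps

Create one *site* for each occurrence of a variable in $\mathcal E$, and one *input site* for each equation. Assign all input sites to one extra variable that occurs in no equation. The sites of variable $\alpha$ form its *cloud* $V_\alpha$. Let $V$ be the set of all sites, and put $s=2|V|$. Then $s$ is at most an absolute constant times the number of listed trials. Repeating the list multiplies all cloud sizes by a common factor.

**Lemma 1.** After a sufficiently large even number of repetitions, there are vectors $h_v\in\mathbb F_2^{|V_\alpha|/2}$, $v\in V_\alpha$, with the following properties for every $\alpha$, where $k=|V_\alpha|$.

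(a) The vectors of $V_\alpha$ have rank $k/2$. Those of any $\Gamma\subseteq V_\alpha$ have rank at least $\min(|\Gamma|,k/2)-\delta k$.

(b) Let $\varphi$ inject $\Gamma\subseteq V_\alpha$ into a cloud $V_{\alpha'}$, with $|\Gamma|\ge0.9\max(k,|V_{\alpha'}|)$. Let $w$ be the number of $v\in\Gamma$ with $\varphi(v)\ne v$. Then the vectors $(h_v,h_{\varphi(v)})$, $v\in\Gamma$, have rank at least $k/2+w/10-3\delta k$.

*Proof.* Choose the vectors uniformly and independently. A cloud has rank below $k/2$ with probability at most $2^{-k/2}$. For the rest of (a), we may assume $|\Gamma|\le k/2$. If the bound fails, more than $\delta k$ vectors lie in the span of their predecessors, and that span has codimension at least $\delta k$. This has probability at most $2^k2^{-\delta^2k^2}$.

For (b), greedily choose a set $\Gamma_1$ of $\lfloor w/10\rfloor$ moved points with $\Gamma_1\cap\varphi(\Gamma_1)=\emptyset$. Condition on all vectors outside $\varphi(\Gamma_1)$. The set $\Gamma\setminus(\Gamma_1\cup\varphi(\Gamma_1))$ has at least $0.7k$ points, and its pairs are now fixed. Take a maximal subset $\Gamma_0$ of it whose first components are independent. When (a) holds, $|\Gamma_0|\ge k/2-\delta k$.

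Add the pairs of $\Gamma_1$ to those of $\Gamma_0$, one at a time. At each step, the vectors in the current span with first component zero form a space of dimension at most $k/10$. The new second component is uniform in a space of dimension at least $0.45k$. So the rank fails to grow with probability at most $2^{-k/3}$, and more than $\delta k$ failures have probability at most $2^k2^{-\delta k^2/3}$. With fewer failures, (b) holds as soon as $\delta k\ge1$.

There are at most $(|V|+1)^k$ choices of $(\Gamma,\varphi)$. Under repetition the number of clouds is fixed, and each $k$ is proportional to $|V|$. The union bound therefore tends to zero. ∎

We find such a repetition number and such vectors by exhaustive search.

The basic source letter is $S=(A,B)$, with $A=(J,W)$ and $B=(J',W')$. The *pointers* $J,J'\in\mathbb F_2^{V\times\{\pm\}}$ and the *tables* $W,W'\in\mathbb F_2^{V\times\{\pm\}\times\mathbb F_2}$ are uniform and independent. Thus $A$ and $B$ have $3s$ bits each. The *look-up* $W[J]$ is the vector with entries $W(\omega,J(\omega))$. Write $J_v\in\mathbb F_2^{\{\pm\}}$ for the part of $J$ at site $v$.

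We define two linear maps of $(J,J')$, each with $s$ output bits.

- $\Phi_1=(\Lambda J,\Lambda J')$, where $\Lambda J$ lists $\sum_{v\in V_\alpha}J(v,\sigma)h_v$ for every cloud $V_\alpha$ and sign $\sigma$.
- $\Phi_2$ treats each equation, with input site $v_0$, as follows. Read each word from right to left, with a running value that starts at $J_{v_0}$. A constant multiplies the running value. At a variable with site $v$, output $J_v$ plus the running value, and then replace the running value by $J'_v$. Finally, output the sum of the last running values of all the words.

At block length $n$, the pointers are indexed by $\Omega=V\times\{\pm\}\times[n]$, which has size $m=sn$. For a permutation matrix $\Pi$ of $\Omega$, let $\mathrm{rk}_b(\Pi)$ be the rank of $J\mapsto\Phi_b(J,\Pi J)$, with $\Phi_b$ applied letter by letter.

Call $\Pi$ *aligned* if there are permutation matrices $\pi_\alpha$ of $\{\pm\}\times[n]$ such that $(\Pi J)_v=\pi_\alpha J_v$ for all $v\in V_\alpha$. For aligned $\Pi$,

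$$\mathrm{rk}_1(\Pi)=\frac m2,\qquad \mathrm{rk}_2(\Pi)=n(s-2|\mathcal E|)+\sum_{q\in\mathcal E}\operatorname{rank}q(\pi).\tag{8}$$

The first identity holds because $\Lambda\Pi J$ is a rearrangement of $\Lambda J$. For the second, a kernel vector is determined by its values at the input sites, and the input of equation $q$ ranges over $\ker q(\pi)$.

### C. The files

For $3\le i<j\le7$, define a function $E_{ij}$ of $S$, padded with zeros to $6s$ bits, and a budget $\rho_{ij}$.

| $\{i,j\}$ | $E_{ij}$ | $\rho_{ij}$ |
|---|---|---|
| $\{3,4\},\{5,6\}$ | $S$ | $3s$ |
| $\{3,5\}$ | $(J,J')$ | $s$ |
| $\{3,6\}$ | $(W,W')$ | $2s$ |
| $\{4,5\}$ | $(J,J',W[J],W'[J'])$ | $2s$ |
| $\{4,6\}$ | $\Phi_1$ | $s/2$ |
| $\{3,7\}$ | $\Phi_2$ | $s-2\lvert\mathcal E\rvert$ |
| $\{4,7\},\{5,7\},\{6,7\}$ | $0$ | $0$ |

The letters $X_1,\dots,X_7$ are assembled from $S$ and from fresh uniform strings, which we call *pads*.

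1. Put $A$ in $X_1$ and $B$ in $X_2$.
2. For $3\le i<j\le7$, draw a pad $\kappa_{ij}$ of $6s$ bits. Put $\kappa_{ij}$ in $X_i$ and $\kappa_{ij}+E_{ij}$ in $X_j$.
3. For every $i<j$, put one common pad in both $X_i$ and $X_j$. Its length is $3s$ for $\{1,2\}$, is $6s$ if $i\le2<j$, and is $\rho_{ij}$ if $i\ge3$.
4. Fill each file up to $48s$ bits with a private pad.

For $K>2$, add $K-2$ independent uniform files of $336s$ bits each. Denote them collectively by $X_*$, which is empty when $K=2$. Set

$$M=3s/K,\qquad R=90s+336(K-2)s.\tag{9}$$

Counting bits gives the following properties.

- **(L1)** Each file is uniform. Each of $X_3,\dots,X_7$ is independent of $S$. The file $X_1$ consists of $A$ and pads, and $X_2$ of $B$ and pads.
- **(L2)** For $3\le i<j\le7$, the pair $(X_i,X_j)$ is equivalent to $(E_{ij},Q_{ij})$, where $Q_{ij}$ is uniform on $90s-\rho_{ij}$ bits and independent of $S$. The pair $(X_1,X_2)$ is equivalent to $S$ and $87s$ pad bits. Every other pair among the seven files has entropy $90s$.
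- **(L3)** The *tight pairs* $\{1,2\},\{3,4\},\{5,6\}$ have entropy $93s$. Hence $R=H(X_1,X_2,X_*)-KM$.

## IV. Lower Bounds

By (1) and (L3), $R^*(M)\ge R$. This section improves that bound when the game has low value.

**Theorem 1.** For every $K\ge2$ there is a rational $\gamma\in(0,1/10)$ with the following property. If every strategy for a tailored game has value at most $1/2$, then the library built from it with $\delta=\gamma$ satisfies $R^*(M)\ge(1+\gamma)R$.

Suppose that the theorem fails for some $K$. Then for every integer $t>10$ there is such a game whose library, built with $\delta=1/t$, has $R^*(M)<(1+1/t)R$. For each $t$, choose a nearly optimal scheme with a sufficiently large block length $n$.

Throughout this section, $o(\cdot)$ refers to $t\to\infty$, the constants in $O(\cdot)$ depend at most on $K$, and source variables denote blocks of $n$ letters. We have $nR=O(m)$, and describing the length of $Y_{\mathbf d}$ costs $o(n)$ bits for a fixed library. With Fano's inequality, this gives

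$$H(Z_k)\le nM+o(m),\quad H(Y_{\mathbf d})\le nR+o(m),\quad H(X_{d_k}|Y_{\mathbf d},Z_k)=o(m).\tag{10}$$

We will construct strategies of value $1-o(1)$, which is a contradiction.

### A. From caches to entropy constraints

**Lemma 2.** Let $Z=(Z_1,\dots,Z_K)$ and $U=(Z,X_*)$. Then $I(U;A)=o(m)$, $I(U;B)=o(m)$, and

$$H(E_{ij}|U)\le n\rho_{ij}+o(m)\qquad(3\le i<j\le7).\tag{11}$$

*Proof.* Applying (10) to a demand for $X_i,X_j,X_*$ gives

$$H(X_i,X_j,X_*|Z)\le nR+o(m).\tag{12}$$

For a tight pair, the unconditional entropy is $nR+3m$, while $\sum_kH(Z_k)\le3m+o(m)$. Write $Z_{-k}$ for all caches other than $Z_k$. It follows that

$$H(Z|X_i,X_j,X_*)=o(m)\ \text{ for tight pairs},\qquad I(Z_k;Z_{-k})=o(m).$$

Let receiver $k$ request $X_2$, and let the others request $X_1$ and $X_*$. Then

$$\begin{aligned}H(Y_{\mathbf d})&\ge H(X_1,X_*|Z_{-k})+H(X_2|X_1,X_*,Z)-o(m)\\&=I(X_1,X_*;Z_k|Z_{-k})+H(X_1,X_2,X_*|Z)-o(m).\end{aligned}$$

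The last entropy is at least $nR-o(m)$, so the mutual information is $o(m)$. Therefore

$$I(X_1,X_*;Z_k|Z_1,\dots,Z_{k-1})\le I(X_1,X_*,Z_{-k};Z_k)=o(m).$$

Summing over $k$ gives $I(X_1,X_*;Z)=o(m)$. Hence $I(U;A)=o(m)$ and $I(X_*;Z)=o(m)$. Exchanging files 1 and 2 gives $I(U;B)=o(m)$.

For a set $\mathcal P$ of pads, let $\psi(\mathcal P)=H(Z|S,X_*,\mathcal P)$. Since the pads are independent, $\psi$ is submodular, and so $\psi(\mathcal P\cap\mathcal P')\le\psi(\mathcal P)+\psi(\mathcal P')$. We have shown that $\psi=o(m)$ for the set of pads used by any one tight pair. Each pad is used by at most two files, so no pad is used by all three tight pairs. Thus $H(Z|S,X_*)=o(m)$.

Finally, (12) and $I(X_*;Z)=o(m)$ give $H(X_i,X_j|U)\le90m+o(m)$. On the other hand, (L2) gives

$$\begin{aligned}H(X_i,X_j|U)&\ge H(E_{ij}|U)+H(Q_{ij}|S,X_*,Z)\\&\ge H(E_{ij}|U)+90m-n\rho_{ij}-H(Z|S,X_*).\end{aligned}$$

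This proves (11). ∎

### B. From entropy constraints to a permutation

**Lemma 3.** There is a random permutation matrix $\Pi$ of $\Omega$ such that

$$\mathbb E\,\mathrm{rk}_1(\Pi)\le m/2+o(m),\qquad \mathbb E\,\mathrm{rk}_2(\Pi)\le n(s-2|\mathcal E|)+o(m).$$

*Proof.* We use repeatedly that a vector in $\mathbb F_2^m$ of expected weight $o(m)$ has entropy $o(m)$.

Put $\Theta=(U,W,W')$. By Lemma 2, both $H(J,W|U)$ and $H(J',W'|U)$ are $3m-o(m)$. In particular, $H(J,W[J]|U)\ge2m-o(m)$. The constraints (11) for $\{3,6\}$, $\{3,5\}$ and $\{4,5\}$ then give, in turn,

$$H(J|\Theta),\ H(J'|\Theta)\ge m-o(m),\tag{13}$$

$$H(J'|J,U)=o(m),\qquad H(W'[J']\mid J,J',W[J],U)=o(m).\tag{14}$$

*Step 1: two look-ups in the same tables.* Apply Fact 2 for each value of $\Theta$. By (13) and Jensen's inequality, we obtain a uniform $\xi\in\mathbb F_2^\Omega$, independent of $\Theta$, with $\mathbb E\,d(J,\xi)=o(m)$.

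Let $\xi_1,\xi_2$ be uniform vectors, jointly independent of $\Theta$, that differ in each coordinate independently with probability $1/4$. For $i=1,2$, draw $(J_i,J_i')$ from the conditional law of $(J,J')$ given $(\Theta,\xi)$, evaluated at $(\Theta,\xi_i)$. Make the two draws conditionally independent. Each tuple $(\Theta,\xi_i,J_i,J'_i)$ then has the law of $(\Theta,\xi,J,J')$.

Put $\Xi=(U,J_1,J_1',J_2,J_2')$. By (14),

$$H(W'|\Xi)\ge H(W'|U,\xi_1,\xi_2)-\sum_{i=1}^2\big[H(J_i|\xi_i)+H(J_i'|J_i,U)\big]\ge2m-o(m).$$

Given $\Xi$, the two look-ups in $W'$ leave $m-d(J_1',J_2')$ entries unread. The two look-ups in $W$ read $m+d(J_1,J_2)$ entries. Using (14) again,

$$\begin{aligned}m+\mathbb E\,d(J_1',J_2')-o(m)&\le H(W'[J_1'],W'[J_2']\mid\Xi)\\&\le H(W[J_1],W[J_2]\mid\Xi)+o(m)\\&\le m+\mathbb E\,d(J_1,J_2)+o(m).\end{aligned}$$

Hence $\mathbb E\,d(J_1',J_2')\le m/4+o(m)$.

*Step 2: most bits of $J'$ copy one bit of $J$.* For a value $\theta$ of $\Theta$ and for $\omega\in\Omega$, define

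$$u(\eta)=\mathbb E\big[(-1)^{J'(\omega)}\,\big|\,\Theta=\theta,\ \xi=\eta\big]\in[-1,1].$$

Averages below are over $\Theta$ and a uniform $\omega$. By Step 1, the average of

$$\mathbb E\,u(\xi_1)u(\xi_2)=\sum_{\Gamma\subseteq\Omega}2^{-|\Gamma|}\hat u(\Gamma)^2$$

is at least $1/2-o(1)$. By (13), subadditivity of entropy and Pinsker's inequality, the average of $\hat u(\emptyset)^2$ is $o(1)$. Let $w=\sum_i\hat u(\{i\})^2\le1$. The displayed sum is at most $\hat u(\emptyset)^2+w/2+(1-w)/4$, so $w$ has average $1-o(1)$.

Moreover, $\mathbb E(\operatorname{sgn}u-u)^2\le1-\mathbb Eu^2\le1-w$. Fact 3, applied to $\operatorname{sgn}u$, now shows that $\max_i|\hat u(\{i\})|$ has average $1-o(1)$. Let $p(\omega)$ be a maximizing coordinate, and let $(-1)^{\beta(\omega)}$ be the sign of its coefficient. Then $p$ and $\beta$ are functions of $\Theta$, and

$$\mathbb E\,d(J',\ \xi\circ p+\beta)=o(m).$$

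It follows that $H(J'|\Theta)\le\mathbb E|p(\Omega)|+o(m)$. By (13), changing $p$ at an expected $o(m)$ points makes it a bijection. Replacing $\xi$ by $J$, we obtain

$$J'=\Pi J+\beta+\zeta,$$

where the permutation matrix $\Pi$ is a function of $\Theta$, and $\zeta$ has expected weight $o(m)$.

*Step 3: ranks.* For $b=1,2$, linearity gives

$$\begin{aligned}H(\Phi_b(J,J')|U)&\ge H(\Phi_b(J,\Pi J)|\Theta)-H(\zeta)\\&\ge\mathbb E\,\mathrm{rk}_b(\Pi)-\big(m-H(J|\Theta)\big)-H(\zeta).\end{aligned}$$

The last two terms are $o(m)$. Now apply (11) for $\{4,6\}$ and $\{3,7\}$. ∎

### C. Aligning the permutation

**Lemma 4.** For any permutation matrix $\Pi$ of $\Omega$, put $\Delta=\mathrm{rk}_1(\Pi)-m/2$, which is nonnegative. Then $\Pi$ differs from an aligned matrix in $O(\Delta+\delta m)$ columns.

*Proof.* Call the sets $V_\alpha\times\{r\}$, for $r\in\{\pm\}\times[n]$, *left blocks*. Call their preimages under $\Pi$ *right blocks*. The matrix of $J\mapsto\Phi_1(J,\Pi J)$ consists of $\Lambda$ on top of $\Lambda\Pi$. The top is block diagonal over the left blocks, and the bottom is block diagonal over the right blocks.

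Let $\Gamma$ be a union of right blocks. Keep all top rows, and only those bottom rows that belong to blocks in $\Gamma$. The resulting matrix is block triangular. Writing $\operatorname{rk}$ for the rank of a set of columns of $\Lambda$, we get

$$m/2+\Delta\ge|\Gamma|/2+\sum_{L\text{ left}}\operatorname{rk}(L\setminus\Gamma).$$

Add the same inequality for the complement of $\Gamma$, and apply Lemma 1(a). This gives

$$\sum_{L\text{ left}}\min(|L\cap\Gamma|,|L\setminus\Gamma|)\le2\Delta+2\delta m.\tag{15}$$

Let $u_L$ be the number of points of $L$ outside its largest intersection with a right block. Put each right block in $\Gamma$ independently with probability $1/2$. At least $|L|u_L$ ordered pairs of points of $L$ lie in different right blocks. Since $\min(a,b)\ge ab/(a+b)$, the term for $L$ in (15) has mean at least $u_L/4$. So $\sum_Lu_L\le8(\Delta+\delta m)$. The same holds with left and right exchanged.

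Say that a left block $L$ and a right block $L'$ are *matched* if $|L\cap L'|\ge0.9\max(|L|,|L'|)$. Each block has at most one match. At most $10u_L$ points of $L$ lie in intersections smaller than $0.9|L|$, and likewise for right blocks. So all but $O(\Delta+\delta m)$ points lie in intersections of matched blocks.

Different matched intersections use disjoint sets of rows, so their ranks add. Let $w_L$ count the points of the matched intersection in $L$ whose site is changed by $\Pi$. Lemma 1(b) gives

$$m/2+\Delta\ge\sum_{L\text{ matched}}\big(|L|/2+w_L/10-3\delta|L|\big).$$

Hence $\sum_Lw_L=O(\Delta+\delta m)$.

Whenever $V_\alpha\times\{r\}$ is matched with the preimage of $V_\alpha\times\{r'\}$, let $\pi_\alpha$ send $r$ to $r'$. Extend each $\pi_\alpha$ to a permutation. The resulting aligned matrix agrees with $\Pi$ at every point of a matched intersection whose site is unchanged. ∎

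### D. From permutations to a strategy

**Lemma 5.** If an assignment $\pi$ of permutation matrices to the variables satisfies $\sum_{q\in\mathcal E}\operatorname{rank}q(\pi)=o(m)$, then the game has a strategy of value $1-o(1)$.

*Proof.* Since $m$ is $O(n)$ times the number of listed trials, the equations of a random trial have expected rank $o(n)$. Each $q(\pi)$ has $O(1)$ nonzero entries per row. Every nonzero column meets some row of a row basis, so $q(\pi)$ has $O(\operatorname{rank}q(\pi))$ nonzero columns. Thus, on average, the equations fail in only $o(n)$ columns.

The set of columns in which a variable satisfies (7) is invariant under $z$, and so is its image. We can therefore modify each variable, in its remaining columns, to commute with $z$. The equations still fail in $o(n)$ columns on average. The variables are now lifts of real $n\times n$ signed permutation matrices, for which we keep the same names.

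Write $\approx$ when the squared distance in $\|\cdot\|$, averaged over trials, is $o(1)$. Equation (3) gives $F_{f+1}\approx-F_f$, and (4) and (5) hold with $\approx$. In a column where (6) holds, $D_g$ acts as $+1$ or $-1$, and $F_{f+gf'}$ acts as $F_f$ or $F_{f+f'}$ accordingly. So

$$2F_{f+gf'}\approx F_f(I+D_g)+F_{f+f'}(I-D_g).$$

Applying (5) at $(f,g)$ and at $(f+f',g)$ yields

$$2F_{f+gf'}\approx F_f+F_{f+g}+F_{f+f'}-F_{f+f'+g}.\tag{16}$$

*Step 1: a measurement for each pair of questions.* For a linear functional $\chi$ on $\mathcal F_e$, put $\hat F_\chi=\mathbb E_f(-1)^{\chi(f)}F_f$. By Parseval's identity, $\sum_\chi\hat F_\chi^*\hat F_\chi=I$. So $\nu_e(\chi)=\|\hat F_\chi\|^2$ is a probability distribution.

Apply Parseval's identity in $f$ to (3) and (16). The mean squared errors for a fixed $e$ are, respectively,

$$4\Pr_{\chi\sim\nu_e}[\chi(1)=0]\qquad\text{and}\qquad16\Pr_{\chi\sim\nu_e,\,g,\,f'}[\chi(gf')\ne\chi(g)\chi(f')].$$

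A nonzero bilinear form over $\mathbb F_2$ is nonzero with probability at least $1/4$. So, with probability $1-o(1)$ over $e$ and $\chi\sim\nu_e$, we have $\chi(1)=1$ and $\chi(gf')=\chi(g)\chi(f')$ for all $g\in\mathcal G_e$ and $f'\in\mathcal F_e$. Call such a $\chi$ *valid*.

The indicators of the slices sum to $1$. So a valid $\chi$ equals $1$ on one such indicator $g$, and then $\chi(f)=\chi(gf)$ for all $f$. Thus $\chi$ is a linear functional on the affine functions of one slice, and it sends $1$ to $1$. It is therefore evaluation at a point of $\mathcal B_e$.

For every $\chi$, define $a_\chi\in\mathcal A_x$ and $b_\chi\in\mathcal A_y$ by $\chi(\ell)=\ell(a_\chi)$ and $\chi(\ell')=\ell'(b_\chi)$. We have shown that $(a_\chi,b_\chi)\in\mathcal B_e$ when $\chi$ is valid.

*Step 2: a measurement for each question.* Put $\hat T_a=\mathbb E_\ell(-1)^{\ell(a)}T_{x,\ell}$ and $C_a=\hat T_a\hat T_a^*$. These depend only on $x$. For $e=(x,y)$, also put $C'_a=\sum_{\chi:\,a_\chi=a}\hat F_\chi^*\hat F_\chi$. Both families are positive semidefinite and sum to $I$.

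Let $\epsilon_e$ be the mean squared error in the first equation of (4). Parseval's identity in $f$ and $\ell$ gives

$$\epsilon_e=\sum_{\chi,a}\big\|\hat F_\chi(\hat T_a-\mathbf 1_{a=a_\chi}I)\big\|^2\ge\sum_\chi\sum_{a\ne a_\chi}\|\hat F_\chi\hat T_a\|^2=1-\sum_a\tau(C_aC'_a).$$

Since $\sum_a\|C'_a\|^2\le1$, the Cauchy-Schwarz inequality gives $\sum_a\|C_a\|^2\ge1-2\epsilon_e$.

Let $(P^x_a)$ be a projective measurement that minimizes $\sum_a\|C_a-P^x_a\|^2$. It depends only on $x$, and by Fact 4 the minimum is $O(\epsilon_e)$. Another use of Cauchy-Schwarz gives

$$\sum_\chi\|\hat F_\chi(I-P^x_{a_\chi})\|^2=1-\sum_a\tau(P^x_aC'_a)\le\epsilon_e+O(\sqrt{\epsilon_e}).\tag{17}$$

The mean of (17) over $e$ is $o(1)$. The second equation of (4) gives the same conclusion for $y$ and $b_\chi$.

*Step 3: the value.* On the questions $e$, the strategy $(P^x_a)$ loses with probability

$$\sum_{(a,b)\notin\mathcal B_e}\|P^x_aP^y_b\|^2=\sum_\chi\sum_{(a,b)\notin\mathcal B_e}\|\hat F_\chi P^x_aP^y_b\|^2.$$

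An invalid $\chi$ contributes at most $\nu_e(\chi)$. For a valid $\chi$, only terms with $(a,b)\ne(a_\chi,b_\chi)$ occur. Their sum is at most

$$\|\hat F_\chi(I-P^x_{a_\chi})\|^2+\|\hat F_\chi P^x_{a_\chi}(I-P^y_{b_\chi})\|^2\le3\|\hat F_\chi(I-P^x_{a_\chi})\|^2+2\|\hat F_\chi(I-P^y_{b_\chi})\|^2.$$

By Step 1 and (17), the mean losing probability is $o(1)$. ∎

*Proof of Theorem 1.* Take the random $\Pi$ of Lemma 3. Then $\mathbb E\Delta=o(m)$, and also $\delta=o(1)$. By Lemma 4, changing an expected $o(m)$ columns makes $\Pi$ aligned. Changing one column changes $\mathrm{rk}_2$ by at most one. So (8) and Lemma 3 give $\mathbb E\sum_q\operatorname{rank}q(\pi)=o(m)$. Fix an outcome that does not exceed this mean. Lemma 5 yields strategies of value $1-o(1)$, although all values are at most $1/2$. ∎

## V. An Achievable Scheme and Its Optimality

**Theorem 2.** If the game has a ZPC strategy of value $1$, then its library satisfies $R^*(M)=R$, for every $K\ge2$ and every choice of $\delta$ in Sec. III.

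*Proof.* Let the strategy have dimension $n_0$. For $e$ in the support of $\mu$, the products $P^x_aP^y_b$ form a projective measurement, and they vanish outside $\mathcal B_e$. Put

$$F_f=\sum_{(a,b)\in\mathcal B_e}(-1)^{f(a,b)}P^x_aP^y_b,\qquad D_g=F_g,\qquad T_{x,\ell}=\sum_a(-1)^{\ell(a)}P^x_a.$$

The projections onto the values of the readable bits are diagonal, and they commute with the observables of $x$ and $y$. On the range of each one, $F_f$ is a product of observables, up to sign. Hence $F_f$ is a signed permutation matrix, and $D_g$ is diagonal. The matrix $T_{x,\ell}$ is also a product of observables.

Since $F_fF_{f'}=F_{f+f'}$ and $F_1=-I$, the lifts satisfy (3)–(7). Assign the identity to the extra variable, and let $\Pi$ be the resulting aligned matrix at block length $n_0$.

**Joint description.** On a block of $n_0$ letters, define $U=(U_1,U_2)$ by

$$U_1=J'+\Pi J,\qquad U_2(\Pi\omega,j)=W'\big(\Pi\omega,\ j+U_1(\Pi\omega)\big)+W(\omega,j),$$

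for $\omega\in\Omega$ and $j\in\mathbb F_2$. For fixed $A$, the map $B\mapsto U$ is a bijection. For fixed $B$, so is $A\mapsto U$. Thus $U$ is uniform on $3sn_0$ bits and is independent of each of $A$ and $B$. By (L1), it is independent of each single file.

Given $U$, the pointer $J$ determines $J'$, and the table $W$ determines $W'$. Also,

$$W'[J'](\Pi\omega)=W[J](\omega)+U_2(\Pi\omega,J(\omega)).$$

Together with (8), these facts give $H(E_{ij}|U)\le n_0\rho_{ij}$ for every row of the table, including $H(S|U)=3sn_0$. By (L2),

$$H(X_i,X_j|U)\le90sn_0\qquad(1\le i<j\le7).\tag{18}$$

**Cache encoder.** Let $U^+$ be $U$ plus the first $3sn_0$ bits of each file in $X_*$. When $K=2$, this is just $U$. Take many blocks of $n_0$ letters and divide them into $K$ equal parts. Receiver $k$ stores $U^+$ for the blocks in part $k$. This uses $M$ bits per letter.

**Multicast encoder.** Suppose that the demand omits a file of $X_*$, or includes at most one of the first seven files. Then the requested files have total entropy at most $R$ per letter, and the sender broadcasts them.

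Otherwise, the requested files are $X_*$ and two distinct files $X_i,X_j$. Any $K-1$ of them are jointly independent of $U^+$. Indeed, an omitted file of $X_*$ masks $U^+$, and $U$ is uniform and independent of each of $(X_i,X_*)$ and $(X_j,X_*)$.

On part $k$, the sender first describes the $K-1$ files requested by the other receivers. It then describes $X_{d_k}$ conditionally on those files and on $U^+$. Every receiver can decode its file. By the independence just shown and by (18), the cost per block is

$$H(X_i,X_j,X_*|U^+)\le H(X_*)+H(X_i,X_j|U)\le n_0R.$$

Shannon codes with length headers attain this cost with zero error and $O(\log n)$ extra bits in total. The matching converse is (1). ∎

### A. Undecidability of optimality

**Theorem 3.** For every $K\ge2$ there is a constant $\gamma>0$ such that the following holds for all $N\ge K+5$. An algorithm maps each Turing machine to an $N$-file library with a rational pmf on finite alphabets, and to rationals $M,R>0$. The number $R$ is a cut-set bound (1), and

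$$R^*(M)=R\ \text{ if the machine halts},\qquad R^*(M)\ge(1+\gamma)R\ \text{ otherwise}.$$

*Proof.* Apply Sec. III to the game of Fact 1, with $\delta$ equal to the constant $\gamma$ of Theorem 1. Then use Theorems 1 and 2. If $N>K+5$, duplicate one file, which does not change $R^*$. ∎

**Corollary 1.** Fix $K\ge2$ and $N\ge K+5$. Let an *instance* be a rational pmf on finite alphabets together with a rational $M$.

(a) No algorithm returns, for every instance with $R^*(M)>0$, a rational $r$ with $r\le R^*(M)<(1+\gamma)r$. No algorithm approximates $R^*(M)$ to within a fixed additive error.

(b) Suppose that an algorithm enumerates valid rational lower bounds on $R^*(M)$ for each instance. Then on some instance with $R^*(M)>0$, all of them are at most $R^*(M)/(1+\gamma)$.

(c) Let $\bar R\ge R^*$ be an upper bound that an algorithm can evaluate to any precision. Then on some instance the cut-set bound is tight and $\bar R(M)>(1+\gamma/2)R^*(M)$.

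*Proof.* Use the instances of Theorem 3. In (a), we would have $r\le R$ exactly when the machine halts. For an additive error, take enough repetitions in Lemma 1 that $\gamma R$ exceeds twice that error.

In (b), no bound exceeds $R$ when the machine halts. If some bound exceeded $R$ for every non-halting machine, those machines could be enumerated, which is impossible. So for some non-halting machine all the bounds are at most $R$.

If (c) failed, then $\bar R(M)\le(1+\gamma/2)R$ for halting machines, while $\bar R(M)\ge(1+\gamma)R$ for the others. This would decide the halting problem. ∎

**Remark 1.** Part (b) covers computer-aided converses that use Shannon inequalities, symmetry, and any number of copy steps. Part (c) covers every single-letter or fixed-length multi-letter scheme whose rate can be evaluated numerically. By (2), neither part can hold with a factor larger than $K$.

### B. Illustration of Results: A Library with No Provable Tight Converse

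Let $K=2$. The seven files are then uniform strings of $48s$ bits. Each bit is a polynomial of degree at most two in independent fair bits, and the only nonlinear terms are the look-ups. The cache size is $3s/2$, and the cut-set bound is $90s$.

By the recursion theorem, there is a machine that searches for a proof in ZFC that its own library has $R^*(3s/2)>90s$, and halts if it finds one. Assume that ZFC proves only true arithmetical statements. Then the machine does not halt, by Theorem 3. So its library has $R^*(3s/2)\ge90(1+\gamma)s$, yet ZFC proves no improvement on the cut-set bound.

## VI. Concluding Remarks

We have shown that the optimal peak rate for caching correlated sources is uncomputable for two receivers and seven files, and for $K$ receivers and $K+5$ files. With one receiver the rate has a single-letter formula. With two, that formula determines it to within a factor of two, but no algorithm determines it to within a factor below $1+\gamma$.

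The proof relies on [16] and gives no numerical value for $\gamma$. The alphabets grow with the machine, so the result does not assert that the rate-memory function of any one fixed library is uncomputable. It also does not cover fewer than seven files, libraries of overlapping independent subfiles, or the average rate.
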